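\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\eps}{\varepsilon}
\title{Vertex patch multigrid for the Stokes equations on Cartesian meshes becomes exact as the polynomial degree grows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the Raviart--Thomas interior penalty discretization of the Stokes equations on uniform Cartesian meshes of a Lipschitz domain in two or three dimensions. It is solved by the monolithic V-cycle with rediscretized coarse problems and a multiplicative vertex patch smoother with exact local solves. We prove that, for large polynomial degree $k$, the convergence factor is $O(k^{-\gamma})$ with $\gamma>0$, uniformly in the number of levels and in the ordering of the patches. One pre- and one post-smoothing sweep suffice. With a sufficiently large fixed number of sweeps, $\gamma$ can be any number below one. An example shows that it cannot exceed one.
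\end{abstract}

\section{Introduction}

A multigrid method is called robust in the polynomial degree if its contraction number stays away from one as the degree grows. We show that a standard method for the Stokes equations does much better on Cartesian meshes: its contraction number tends to zero.

The method goes back to Kanschat and Mao~\cite{KM}. They combined the divergence conforming discontinuous Galerkin discretization of~\cite{CKS} with the vertex patch smoothers of Arnold, Falk and Winther~\cite{AFW}, so that the iteration acts on nested divergence free subspaces. Their analysis concerns a fixed degree, a convex domain, an additive smoother and the variable V-cycle, with the penalty of the finest mesh on all levels. Later computations use a multiplicative smoother and one sweep per level. For such a method, Cui and Kanschat~\cite{CK} report iteration counts which \emph{decrease} with the degree, to about two GMRES steps for eight digits.

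To our knowledge, the existing theory does not explain this, even for the Laplacian. Bounds independent of the degree were proved for conforming elements by Pavarino~\cite{Pav} and by Sch\"oberl, Melenk, Pechstein and Zaglmayr~\cite{SMPZ}, and for multigrid by Mira\c{c}i, Pape\v{z} and Vohral\'ik~\cite{MPV}. See~\cite{LZ} for recent work on variable degrees. These results rest on stable decompositions and give contraction numbers of the form $1-1/C$. For rediscretized interior penalty forms, the classical results require the variable V-cycle~\cite{GK} or sufficiently many smoothing steps~\cite{BZ,ASV}.

We prove that the V-cycle with $\nu\ge1$ sweeps has a convergence factor of at most
\[
 Ck^{-\gamma}\qquad\text{for every }\gamma<\frac{\beta\nu}{1+\beta\nu}\text{ and all }k\ge k_0 .
\]
Here $\beta>0$ depends only on the dimension and the penalty factor. The constants $C$ and $k_0$ do not depend on the number of levels or on the ordering. We assume uniform Cartesian meshes and exact patch solves. The domain is Lipschitz and need not be convex. Thus, for any tolerance, a single cycle started from zero computes the discrete velocity to that relative accuracy once the degree is large enough, however fine the mesh is.

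The mechanism is simple for the continuous problem. A rapidly oscillating function inside one patch stays there, up to a small error, when other patches are visited. It disappears when its own patch is visited. For polynomials of high degree the usual proof of this locality breaks down, since multiplication by a cut-off function moves a fixed fraction of the highest modes out of the discrete space. We show instead that the patch solvers are stable, uniformly in $k$, in norms with a weak singularity on a mesh hyperplane. The proof combines Muckenhoupt's theorem on Legendre series~\cite{Muck} with the analytic perturbation argument known from Combes and Thomas~\cite{CT} and Shneiberg~\cite{Shn}. We also need an inf-sup condition which is uniform in $k$. A bound of order $1/k$ is given in~\cite{SST}, and a uniform one in two dimensions in~\cite{LS}. We include a proof for both dimensions.

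Sections~\ref{sec:disc} and~\ref{sec:mg} describe the discretization and the algorithm. The main result, Theorem~\ref{thm:main}, is stated and proved in Section~\ref{sec:conv}. Section~\ref{sec:sharp} contains the lower bound.

\section{The Stokes problem and its discretization}\label{sec:disc}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz domain composed of cubes of a Cartesian grid with edge length $h_0$. We consider
\[
 -\Delta u+\nabla p=f,\quad \dv u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
Uniform refinement gives meshes with edge lengths $h_\ell=2^{-\ell}h_0$, $0\le\ell\le L$. The patch $\omega_z$ of a vertex $z\in\overline\Omega$ consists of the cells of $\Omega$ which touch $z$. Patches are star-shaped Lipschitz domains of finitely many shapes.

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $k$, of the levels and of the ordering of the patches. The degree $k$ is always assumed to be large. The $L^2$ norm is $\|\cdot\|$, and the level index is omitted when it is fixed.

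\subsection{Discontinuous Galerkin discretization}

On a cube, $\mathbb Q_k$ denotes the polynomials of degree at most $k$ in each variable. The $i$th component of a field in $RT_k$ has degree at most $k+1$ in $x_i$ and at most $k$ in the other variables. Let $W_\ell$ be the space of compactly supported fields on $\R^d$ which lie in $RT_k$ on every cube of level $\ell$. For a union of cells $O$ we define:
\begin{itemize}
\item $V(O)$, the fields in $W_\ell\cap H(\dv;\R^d)$ which vanish outside $O$;
\item $V^0(O)$, its divergence free subspace;
\item $Q(O)$, the piecewise $\mathbb Q_k$ functions on $O$ with mean zero, extended by zero.
\end{itemize}
We write $V_\ell,V_\ell^0,Q_\ell$ if $O=\Omega$, and $V_z,V_z^0,Q_z$ if $O=\omega_z$.

With the cellwise gradient $\nabla_h$, jumps $[\cdot]$, and averages $\{\cdot\}$ which are one-sided on $\partial\Omega$, let
\[
 a_\ell(u,v)=(\nabla_hu,\nabla_hv)+\sum_F\int_F\bigl(\sigma_F[u]\cdot[v]-\{\partial_nu\}\cdot[v]-\{\partial_nv\}\cdot[u]\bigr).
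\]
The penalty is $\sigma_F=\bar\sigma(k+1)(k+2)/h_\ell$ on interior faces and twice that on boundary faces, with a fixed $\bar\sigma>1/2$. It depends on the level, so the forms are not inherited. The discrete Stokes operator on $V_\ell\times Q_\ell$ is given by
\[
 \mathcal A_\ell\bigl((u,p),(v,q)\bigr)=a_\ell(u,v)-(p,\dv v)-(q,\dv u).
\]
Only tangential components jump, and $q(0)^2+q(1)^2\le k(k+1)\|q\|^2$ for $q\in P_{k-1}(0,1)$. Hence $a_\ell(v,v)$ is uniformly equivalent on $V_\ell$ to
\[
 \tn v_\ell^2=\|\nabla_hv\|^2+k^2h_\ell^{-1}\|[v]\|^2 ,
\]
where the last norm is taken over all faces. We use the inverse estimate $\tn v\lesssim k^2h^{-1}\|v\|$ on $W$. We also use the Friedrichs inequality $\|v\|\lesssim h\tn v$ for fields supported in a bounded number of cells.

The following lemma is proved in the appendix.

\begin{lemma}\label{lem:1d}
For $n\ge8$ there is a projection $\pi_n:L^2(0,1)\to P_n$ which preserves mean values and satisfies, uniformly in $n$,
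\begin{align}
 \|\pi_nv\|&\lesssim\|v\|, &&v\in L^2,\label{eq:pi0}\\
 \|(\pi_nv)'\|+n\max_{x=0,1}|(\pi_nv-v)(x)|&\lesssim\|v'\|, &&v\in H^1,\label{eq:pi1}\\
 \|\hat\pi_ng\|&\lesssim\|g\|, &&g\in H^1_0,\label{eq:pi2}
\end{align}
where $\hat\pi_ng(x)=\int_0^x\pi_ng'$.
\end{lemma}

\begin{lemma}[Inf-sup condition]\label{lem:infsup}
Let $O$ be $\Omega$ or a patch.
\begin{enumerate}
\item[(a)] For $y\in H^1_0(O)^d$ with $\dv y\in Q(O)$ there is $y_h\in V(O)$ with $\dv y_h=\dv y$ and $\tn{y_h}+h^{-1}\|y-y_h\|\lesssim\|\nabla y\|$. In particular, $\dv V(O)=Q(O)$.
\item[(b)] If $v\in W$ vanishes outside $O$, there is $v^0\in V^0(O)$ with
\[
 \tn{v-v^0}\lesssim\|\dv_hv\|+kh^{-1/2}\|[v\cdot n]\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q\in\mathbb Q_k$ have mean zero on the unit cube $T$. Choose $u\in H^1_0(T)^d$ with $\dv u=q$ and $\|\nabla u\|\lesssim\|q\|$. Apply to $u_i$ the operator $\hat\pi_k$ in $x_i$ and $\pi_k$ in the other variables. The result lies in $V(T)$ and has divergence $(\pi_k\otimes\dots\otimes\pi_k)q=q$. By Lemma~\ref{lem:1d}, its norm $\tn\cdot$ is $\lesssim\|q\|$.

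For (a), take the usual continuous, piecewise $\mathbb Q_2$ Fortin interpolant of $y$, which preserves face fluxes~\cite{GR}. Then correct its divergence cell by cell as above.

For (b), note that there is $b\in P_{k+1}$ with $b(0)=1$, $b(1)=0$ and $\|b\|\le1/k$. Indeed, multiply the normalized reproducing kernel of $P_k$ at $0$ by $1-x$. Remove each normal jump by its product with $b$ in an adjacent cell of $O$. By the inverse estimate, this costs $\lesssim kh^{-1/2}\|[v\cdot n]\|$. The remaining divergence is removed by the continuous inf-sup condition and (a).
\end{proof}

\subsection{Error estimates for rough data}

Fix $0<s<1/2$. Let $Z_\ell$ be the space of fields on $\Omega$ which are cellwise in $H^{1-s}$, with
\[
 \|v\|_{Z_\ell}^2=\sum_T\bigl(h_\ell^{-2s}|v|_{H^{1-s}(T)}^2+h_\ell^{-2}\|v\|_T^2\bigr).
\]
Tensor products of the $\pi_n$ give a cellwise projection $\pi$ onto $RT_k$. It is bounded in $L^2$ and in $H^1$, hence in $Z_\ell$. By the inverse estimate, every $F\in Z_\ell'$ therefore coincides on $V_\ell$ with a function $f=F\circ\pi\in L^2$ such that
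\begin{equation}\label{eq:sharpnorm}
 \|f\|_{\sharp,\ell}:=\|f\|_{Z_\ell'}+k^{s-2}h_\ell\|f\|\lesssim\|F\|_{Z_\ell'} .
\end{equation}

\begin{proposition}\label{prop:apriori}
Let $O$ be $\Omega$, or a patch scaled to $h=1$. For $f\in L^2(O)^d$, let $U$ be the Stokes velocity on $O$. Let $U_h\in V^0(O)$ satisfy $a(U_h,v)=(f,v)$ on $V^0(O)$. Put
\[
 \tau=(h/k)^s\|f\|_{H^{s-1}(O)}+hk^{-2}\|f\|.
\]
Then $\tn{U-U_h}\lesssim\tau$ and $|(f,U-U_h)|\lesssim\tau^2$. If $O$ is a patch, then also
\begin{equation}\label{eq:dualest}
 |a(w,U_h)|\lesssim\tau\tn w+\|f\|_{H^{s-1}(O)}\|w\|_Z\qquad\forall w\in V_\ell .
\end{equation}
\end{proposition}

\begin{proof}
On a bounded Lipschitz domain, $\|U\|_{H^{1+s}}+\|p\|_{H^s}\lesssim\|f\|_{H^{s-1}}$, see~\cite{MW}. Standard polynomial approximation~\cite{BM}, interpolated between $H^1_0$ and $H^3_0$, gives a piecewise $\mathbb Q_k$ field $U_k\in H^1_0(O)^d$ with $\|\nabla(U-U_k)\|\lesssim\tau$. By interpolation there are also $G,\tilde p\in H^1(O)$ with
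\[
 \|\nabla U-G\|+\|p-\tilde p\|+(h/k)\bigl(\|G\|_{H^1}+\|\tilde p\|_{H^1}\bigr)\lesssim\tau .
\]
On each cell choose $\bar G$ of degree $k$ with $(k/h)\|G-\bar G\|+\|\nabla\bar G\|\lesssim\|\nabla G\|$. The inverse trace inequality for $\nabla U_k-\bar G$ and the ordinary one for $\bar G-G$ give
\begin{equation}\label{eq:face}
 hk^{-2}\sum_{T\subset O}\|\nabla U_k-G\|_{\partial T}^2\lesssim\tau^2 .
\end{equation}
On a patch, $k^{-1}\|G\|_{\partial T}\lesssim\tau$, so that \eqref{eq:face} also holds without $G$.

Let $v\in V(O)$. Averaging at the Gauss--Lobatto nodes~\cite{BE}, with zero boundary values, gives $v^c\in H^1_0(O)^d$ with $\|\nabla v^c\|+k^2h^{-1}\|v-v^c\|\lesssim\tn v$. Up to errors $O(\tau\tn v)$, we have successively
\begin{align*}
 (f,v)&\approx(f,v^c)\approx(G-\tilde pI,\nabla v^c)\approx-(\dv(G-\tilde pI),v)\\
 &\approx(G,\nabla_hv)-\sum_F\int_FGn\cdot[v]-(p,\dv v).
\end{align*}
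With \eqref{eq:face} this yields
\begin{equation}\label{eq:cons}
 |a(U_k,v)-(p,\dv v)-(f,v)|\lesssim\tau\tn v .
\end{equation}
On the boundary of a patch the averages need not be one-sided. The resulting terms are covered by \eqref{eq:face} without $G$.

By Lemma~\ref{lem:infsup} there is $\hat U\in V^0(O)$ with $\tn{\hat U-U_k}\lesssim\tau$. Testing \eqref{eq:cons} with $U_h-\hat U$ gives $\tn{U_h-\hat U}\lesssim\tau$, and hence the first claim. Testing it with $\hat U-U_k$ gives
\begin{align*}
 (f,U_h)&=2(f,\hat U)-a(\hat U,\hat U)+O(\tau^2)\\
 &=2(f,U_k)+2(p,\dv U_k)-\|\nabla U_k\|^2+O(\tau^2)\\
 &=2(\nabla U,\nabla U_k)-\|\nabla U_k\|^2+O(\tau^2)=(f,U)+O(\tau^2).
\end{align*}
Finally, on a patch $a(w,U_h)=(\nabla_hw,\nabla U)+O(\tau\tn w)$. Since $s<1/2$, differentiation maps $H^{1-s}(T)$ into the dual of $H^s(T)$. This proves \eqref{eq:dualest}.
\end{proof}

\section{Multigrid method}\label{sec:mg}

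\subsection{The V-cycle algorithm}

The spaces $V_\ell\times Q_\ell$ are nested, and so are the spaces $V_\ell^0$. Prolongation is the embedding, and residuals are restricted as functionals. Fix $\nu\ge1$ and let $\mathcal B_0=\mathcal A_0^{-1}$. For $\ell\ge1$, the operator $\mathcal B_\ell$ is applied to a right hand side in three steps.
\begin{enumerate}
\item Starting from zero, perform $\nu$ sweeps of the smoother.
\item Apply $\mathcal B_{\ell-1}$ to the restricted residual and add the result.
\item Perform $\nu$ sweeps in reverse order.
\end{enumerate}
The error propagation operator of the V-cycle iteration is $\mathcal I-\mathcal B_L\mathcal A_L$.

\subsection{Multiplicative Schwarz smoothers}

On each level, choose a list of distinct vertices such that every vertex patch is contained in the patch of a listed vertex. The list of all vertices, in any order, is admissible. On a box, the interior vertices suffice. A sweep runs through the list. At the vertex $z$ it solves the Galerkin problem for $\mathcal A_\ell$ in $V_z\times Q_z$ with the current residual, and adds the solution to the iterate.

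Let $P_z:V_\ell\to V_z^0$ be the $a_\ell$-orthogonal projection. If the velocity error $e$ is divergence free, the step at $z$ replaces it by $(I-P_z)e$, whatever the pressure error is. This follows from $\dv V_z=Q_z$. By induction over the levels, a divergence free velocity error is therefore propagated by $I-B_LA_L$. Here $A_\ell$ is the operator of $a_\ell$ on $V_\ell^0$, and $B_\ell$ is the same V-cycle for the spaces $V_\ell^0$ and $V_z^0$.

\section{Convergence analysis}\label{sec:conv}

The assumptions of Sections~\ref{sec:disc} and~\ref{sec:mg} remain in force.

\begin{theorem}\label{thm:main}
There is $\beta>0$, depending only on $d$ and $\bar\sigma$, with the following property. Let $\nu\ge1$ and $0<\gamma<\beta\nu/(1+\beta\nu)$. Then there are $C$ and $k_0$, depending only on $\Omega$, $h_0$, $\bar\sigma$, $\nu$ and $\gamma$, such that for all $k\ge k_0$, all $L$ and all admissible lists of vertices:
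\begin{enumerate}
\item[(i)] one V-cycle multiplies the $a_L$-norm of a divergence free velocity error by at most $Ck^{-\gamma}$;
\item[(ii)] the spectral radius of $\mathcal I-\mathcal B_L\mathcal A_L$ on $V_L\times Q_L$ is at most $Ck^{-\gamma}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\beta$ from Lemma~\ref{lem:inv} and choose $s<1/2$ with $2s\beta\nu/(1+\beta\nu)>\gamma$. Then (i) follows from Theorem~\ref{thm:divfree}, and (ii) follows from (i) and Theorem~\ref{thm:mixed}.
\end{proof}

The next two subsections study the smoother on one level, scaled to $h=1$. The last two treat the V-cycle.

\subsection{Weighted stability of the patch problems}

Let $t=k^{-2}$. For a mesh hyperplane $H$, define
\[
 \rho(x)=\min\{1,t+\dist(x,H)\},\qquad
 \tn v_{H,\alpha}^2=\|\rho^{-\alpha}\nabla_hv\|^2+k^2\|\rho^{-\alpha}[v]\|^2 .
\]

\begin{proposition}\label{prop:weight}
There is $\alpha\in(0,1/8]$, depending only on $d$ and $\bar\sigma$, such that $\tn{P_zw}_{H,\alpha}\lesssim\tn w_{H,\alpha}$ for all $w\in V_\ell$, all vertices $z$ and all mesh hyperplanes $H$.
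\end{proposition}

The proof is given at the end of this subsection. We begin with two facts on $(0,1)$. Let $\varrho=t+x$, $|\alpha|\le1/8$ and $|n-k|\le1$, and let $S_n$ be the $L^2$ projection onto $P_n$. Then
\begin{align}
 \|\varrho^\alpha S_nf\|&\lesssim\|\varrho^\alpha f\|,\label{eq:muck}\\
 \varrho(0)^\alpha|q(0)|+\varrho(1)^\alpha|q(1)|&\lesssim k\|\varrho^\alpha q\|\qquad\forall q\in P_n.\label{eq:wtrace}
\end{align}
Indeed, Muckenhoupt's theorem~\cite{Muck} gives $\|x^\alpha S_nf\|\lesssim\|x^\alpha f\|$ for $|\alpha|<1/4$. For $\alpha\ge0$ we have $\varrho^\alpha\simeq t^\alpha+x^\alpha$, which proves \eqref{eq:muck}. Negative $\alpha$ follow by duality. The reproducing kernel of $P_n$ at $0$ is a Jacobi polynomial. By \cite[Theorem 7.32.2]{Sz} it is bounded by $Ck^{1/2}(t+x)^{-3/4}(t+1-x)^{-1/4}$. The Cauchy--Schwarz inequality with this kernel and its mirror image gives \eqref{eq:wtrace}. As a consequence,
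\begin{equation}\label{eq:wcont}
 |a(u,v)|\lesssim\tn u_{H,\alpha}\tn v_{H,-\alpha}.
\end{equation}

\paragraph{Opening the mesh.}
We turn jumps into derivatives. On the real line, replace each mesh point by a gap of length $t$. For a piecewise polynomial $v$, let $Ev$ be the continuous function obtained by joining the shifted pieces linearly across the gaps. In $\R^d$ we use the tensor product of this construction. The weight $\rho$ is carried along and is constant across each gap. In a face gap the normal derivative of $Ev$ is $\pm[v]/t$. Applying \eqref{eq:wtrace} in the remaining variables, we obtain
\begin{equation}\label{eq:equiv}
 \|\rho^{-\alpha}\nabla Ev\|\simeq\tn v_{H,\alpha},\qquad\|Ev\|\simeq\|v\|\qquad\forall v\in W.
\end{equation}

On the opened line, let $Y_n$ consist of the continuous $L^2$ functions of degree $n$ on cells and degree one on gaps. Let $Y_n'$ consist of all $L^2$ functions of degree $n-1$ on cells and degree zero on gaps. Let $\mathcal Y\subset L^2(\R^d)^{d\times d}$ be the space of fields whose entry $F_{ij}$ is of type $Y'$ in $x_j$ and of type $Y$ in the other variables, with $n=k+1$ in $x_i$ and $n=k$ otherwise. Thus $\nabla EW\subset\mathcal Y$.

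We use two $L^2$-bounded tensor product projections onto $\mathcal Y$.
\begin{itemize}
\item The projection $\Theta$ is built from $ES_n$, where $S_n$ acts cellwise, and from the orthogonal projection onto $Y_n'$.
\item The projection $\Psi$ is built from $E\pi_n$ and from the map $v'\mapsto(E\pi_nv)'$. The latter is bounded by \eqref{eq:pi1} and is the identity on $Y'_n$. By construction, $\Psi\nabla w=\nabla E\pi w$ for $w\in H^1(\R^d)^d$.
\end{itemize}

Let $\tilde\omega_z$ be the union of the shifted cells of $\omega_z$ and all adjacent gaps. Let $\Gamma$ be the rowwise orthogonal projection onto gradients in $L^2(\R^d)$. Let $\Lambda F$ equal $\operatorname{tr}F$ on cells, $F_{ii}$ on the face gaps normal to $x_i$, and zero elsewhere. Define
\[
 C_zF=\bigl((I-\Theta)F,\ (I-\Gamma)F,\ 1_{\R^d\setminus\tilde\omega_z}F,\ \Lambda F\bigr),\qquad X_z=\nabla EV_z^0 .
\]

\begin{lemma}\label{lem:gap}
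We have $\ker C_z=X_z$, and $\dist(F,X_z)\lesssim\|C_zF\|$ for all $F\in L^2(\R^d)^{d\times d}$.
\end{lemma}

\begin{proof}
Clearly $C_z$ vanishes on $X_z$. Let $\xi=\|C_zF\|$ and $\Gamma F=\nabla w$. The norm of $\nabla w$ outside $\tilde\omega_z$ is at most $2\xi$.

Up to translation, $\tilde\omega_z=(1+t)\omega_z+(-t/2,t/2)^d$. These sets are star-shaped and uniformly Lipschitz for small $t$. Hence $w$ can be extended from the complement to a function $\tilde w$ on $\R^d$ with $\|\nabla\tilde w\|\lesssim\xi$. Then $w_0=w-\tilde w$ vanishes outside $\tilde\omega_z$, and $\|F-\nabla w_0\|\lesssim\xi$.

The field $v=\pi w_0\in W$ vanishes outside $\omega_z$, and
\[
 \|\nabla Ev-F\|\le\|\Psi(\nabla w_0-\Theta F)\|+\|\Theta F-F\|\lesssim\xi .
\]
Therefore $\|\dv_hv\|+k\|[v\cdot n]\|\lesssim\|\Lambda\nabla Ev\|\lesssim\xi$. Lemma~\ref{lem:infsup}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weight}]
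Call an operator $K$ between complexified $L^2$ spaces on $\R^d$ \emph{tame} if $\|\rho^\alpha K\rho^{-\alpha}\|\le C$ for $|\alpha|\le\alpha_0$, where $C$ and $\alpha_0>0$ do not depend on $k$, $z$ and $H$. Sums, products and adjoints of tame operators are tame.

If $K$ is tame and $K^{-1}$ is uniformly bounded, then $K^{-1}$ is tame. To see this, note that $\zeta\mapsto\rho^\zeta K\rho^{-\zeta}$ is entire. It is bounded by $C$ for $|\zeta|\le\alpha_0$, because imaginary powers of $\rho$ are unitary. The Schwarz lemma gives $\|\rho^\alpha K\rho^{-\alpha}-K\|\le2C|\alpha|/\alpha_0$, and a Neumann series applies for small $|\alpha|$.

The projection $\Theta$ is tame by \eqref{eq:muck} and \eqref{eq:wtrace}. For $|\alpha|\le1/8$ the weights $\rho^{2\alpha}$ belong uniformly to the class $A_2$. Riesz transforms are bounded on $L^2$ with such weights~\cite{CF}, so $\Gamma$ is tame. The other two components of $C_z$ act pointwise. Hence $C_z^*C_z$ is tame.

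By Lemma~\ref{lem:gap}, the spectrum of $C_z^*C_z$ lies in $\{0\}\cup[c,\infty)$ with a fixed $c>0$. The orthogonal projection $\Pi$ onto $X_z$ is the contour integral of the resolvent over the circle of radius $c/2$ about zero. It is therefore tame.

Define $JF\in V_z^0$ by $\nabla EJF=\Pi F$, and define $K$ by
\[
 (KF,G)=a(JF,JG)+((I-\Pi)F,G).
\]
This operator is uniformly positive definite, and it is tame by \eqref{eq:wcont} and \eqref{eq:equiv}. So $K^{-1}$ is tame. For $F=\nabla EP_zw$ and small $\alpha>0$,
\[
 |(KF,G)|=|a(w,JG)|\lesssim\tn w_{H,\alpha}\|\rho^\alpha G\| .
\]
Thus $\|\rho^{-\alpha}F\|\lesssim\|\rho^{-\alpha}KF\|\lesssim\tn w_{H,\alpha}$. All constants used here depend only on $d$ and $\bar\sigma$.
\end{proof}

\subsection{The smoothing property}

Fix $\alpha$ as in Proposition~\ref{prop:weight}. We use the norms
\[
 \tn v_z=\max_H\tn v_{H,\alpha},\qquad |v|_*=\|v\|_Z+k^{-s}\tn v ,
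\]
where $H$ runs through the $2d$ hyperplanes $x_i=z_i\pm1$. The first norm penalizes energy near the outer boundary of $\omega_z$. The second is small, relative to the energy, for oscillating functions. A subscript $\omega_z$ restricts a norm to the cells of $\omega_z$ and their faces.

Every patch projection is bounded in both norms:
\begin{equation}\label{eq:both}
 \tn{P_yw}_z\lesssim\tn w_z,\qquad|P_yw|_*\lesssim|w|_*\qquad\forall w\in V_\ell .
\end{equation}
The first bound is Proposition~\ref{prop:weight}. For the second, represent a functional of norm one on $Z$ by $f$ as in \eqref{eq:sharpnorm}. Proposition~\ref{prop:apriori} on $\omega_y$ then has $\tau\lesssim k^{-s}$, and \eqref{eq:dualest} gives $|(f,P_yw)|=|a(w,U_h)|\lesssim|w|_*$.

We split a function by multiplication with hat functions followed by degree reduction, in the spirit of~\cite{Pav}.

\begin{lemma}\label{lem:split}
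Every $v\in V_\ell^0$ can be written as $v=v_\circ+\sum_zv_z$ with $v_z\in V_z^0$ and
\[
 \tn{v_z}_z\lesssim\tn v_{\omega_z}+\|v\|_{\omega_z},\qquad|v_z|_*\lesssim|v|_{*,\omega_z},\qquad\tn{v_\circ}+\|v_\circ\|\lesssim\|v\| .
\]
All terms are supported in the patches on which $v$ does not vanish.
\end{lemma}

\begin{proof}
Let $\lambda_0$ be the Legendre polynomial $L_k$ on $(0,1)$, and let $\lambda_{j+1}(x)=\int_0^x\lambda_j$. For $j=0,1,2$, let $R_j:P_{k+j}\to P_{k+j-1}$ be the projection along $\lambda_j$. Then $(R_{j+1}q)'=R_jq'$, and $R_1$, $R_2$ preserve endpoint values.

Each $\lambda_j$ is a combination of at most three Legendre polynomials, with coefficients bounded by a multiple of the leading one. Together with $|L_n(x)|\lesssim n^{-1/2}(x(1-x))^{-1/4}$, this gives $\|\varrho^{-\alpha}(q-R_jq)\|\lesssim\|q\|$. So the $R_j$ are bounded in $L^2$, with and without the weight $\varrho^{-\alpha}$.

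Let $\varphi_z$ be the multilinear hat function. Define $\tilde v_z$ by applying to the $i$th component of $\varphi_zv$ the operator $R_2$ in $x_i$ and $R_1$ in the other variables. Then $\tilde v_z\in V_z$ and $\sum_z\tilde v_z=v$. Moreover,
\[
 \dv\tilde v_z=(R_1\otimes\dots\otimes R_1)(\nabla\varphi_z\cdot v).
\]
The jump of $\tilde v_z$ on a face is the tangential degree reduction of $\varphi_z[v]$. For the hyperplanes in question, $\varphi_z\le\rho$ and $\|\rho^{-\alpha}v\|_T\lesssim\|v\|_{H^1(T)}$. Hence $\tilde v_z$ satisfies the first estimate. It also satisfies the second, because the degree reduction composed with the projections $\pi_n$ is bounded in $L^2(T)$ and $H^1(T)$, and hence in $H^{1-s}(T)$.

Set $v_z=P_z\tilde v_z$ and use \eqref{eq:both}. By Lemma~\ref{lem:infsup}(b), $\tn{\tilde v_z-v_z}\lesssim\|v\|_{\omega_z}$. This bounds $v_\circ=\sum_z(\tilde v_z-v_z)$.
\end{proof}

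The next lemma shows that an oscillating function hardly leaves its patch.

\begin{lemma}\label{lem:inv}
Let $\beta=\alpha/4$ and $k^{-1}\le\eps\le1$. For all vertices $y,z$ and all $w\in V_z^0$,
\[
 \tn{(I-P_z)P_yw}\lesssim\eps^\beta\bigl(\tn w_z+\eps^{-1}|w|_*\bigr).
\]
\end{lemma}

\begin{proof}
Normalize the bracket to one, and let $u=P_yw$. By \eqref{eq:both}, $\tn u_z\lesssim1$ and $\|u\|\lesssim\eps$. Put $\delta=\eps^{1/2}$ and $\xi=\delta^\alpha$.

Fix one of the $2d$ hyperplanes. In the opened mesh it becomes a slab $\Sigma$ of width $t$. Let $H^-$ be the half-space next to $\Sigma$ which contains $z$, and let $H^+$ be the other one. By the weighted bounds, $\nabla Eu$ and $\nabla Ew$ have norm $\lesssim\xi$ within distance $\delta$ of $\Sigma$.

Let $F=1_{H^+}\nabla Eu$. We claim that $\|C_yF\|\lesssim\xi$. The last two components of $C_yF$ vanish. Continuing the tangential derivatives in $F$ linearly to zero across $\Sigma$ gives an element of $\mathcal Y$, so
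\[
 \|(I-\Theta)F\|\lesssim\|\nabla Eu\|_\Sigma\lesssim\xi .
\]
Let $\chi$ vanish outside $H^+$ and rise linearly to one over the distance $\delta$. Then
\[
 \|(I-\Gamma)F\|\le\|F-\nabla(\chi Eu)\|\lesssim\xi+\delta^{-1}\eps\lesssim\xi .
\]
This proves the claim. By Lemma~\ref{lem:gap} there is $u^+\in V_y^0$ with $\|\nabla Eu^+-F\|\lesssim\xi$.

Write $|v|_\pm=\|\nabla Ev\|_{H^\pm\cup\Sigma}$. Each term of the form $a$ involves only one side of $H$ and the jumps on $H$. Thus
\[
 |a(v,v')|\lesssim|v|_-|v'|_-+|v|_+|v'|_+ .
\]
We have $|u^+|_-\lesssim\xi$ and $|u-u^+|_+\lesssim\xi$. Also $|w|_+\lesssim\xi$, since $Ew=0$ on $H^+$. Galerkin orthogonality in $V_y^0$ now gives
\[
 a(u^+,u^+)=a(w-u+u^+,u^+)\lesssim\xi .
\]
Consequently $|u|_+\lesssim\xi^{1/2}$ for each of the $2d$ hyperplanes.

Outside $\tilde\omega_z$, the function $Eu$ is supported in the union of the sets $H^+\cup\Sigma$. Hence $\|C_z\nabla Eu\|\lesssim\xi^{1/2}=\eps^\beta$. A second application of Lemma~\ref{lem:gap} finishes the proof.
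\end{proof}

\begin{proposition}[Smoothing property]\label{prop:smooth}
Let $e_0\in V_\ell^0$, and let $e_n=(I-P_{z_n})e_{n-1}$, $1\le n\le N$, be the errors during $\nu$ sweeps. Put
\[
 D=a(e_0,e_0)-a(e_N,e_N),\qquad M=\sup_{v\in V_\ell^0}\frac{a(e_N,v)}{\tn v+\|v\|}.
\]
Then, for $k^{-1}\le\eps\le1$ and $v\in V_\ell^0$,
\[
 |a(e_N,v)|\lesssim(D^{1/2}+M)\bigl(\eps^{\beta\nu}\tn v+\eps^{-1}|v|_*\bigr).
\]
\end{proposition}

\begin{proof}
We follow a test function backwards through the iteration. Suppose that $j\ge1$ sweeps are complete at step $n$. Let $w\in V_z^0$ and $y=z_n$. There are three cases.
\begin{itemize}
\item If $\omega_z\subset\omega_y$, then $a(e_n,w)=0$.
\item If $|y-z|_\infty>2$, then $P_yw=0$ and $a(e_n,w)=a(e_{n-1},w)$.
\item Otherwise, $a(e_n,w)=a(e_{n-1},w')+a(e_{n-1},g)$, where
\[
 w'=w-P_zP_yw\in V_z^0,\qquad g=-(I-P_z)P_yw .
\]
\end{itemize}
In the last two cases we continue at step $n-1$, with $w$ or $w'$ respectively. The first case occurs in sweep $j$ at the latest. Before that, the third case occurs at most $2\cdot5^d$ times. By \eqref{eq:both} and Lemma~\ref{lem:inv}, $a(e_n,w)$ is thus a sum of boundedly many terms $a(e_{n'},g)$. In each of them at least $j-1$ sweeps are complete at step $n'$, the field $g\in V_\ell^0$ is supported near $z$, and
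\[
 |g|_*\lesssim|w|_*,\qquad\tn g\lesssim\eps^\beta\tn w_z+\eps^{-1}|w|_* .
\]

Split $v$ by Lemma~\ref{lem:split} and apply this to each $v_z$, with $n=N$. Split each resulting $g$ in the same way. Keep its remainder $g_\circ$, which has local support and satisfies $\tn{g_\circ}\lesssim|g|_*$, and follow its other parts backwards. This can be done for $\nu$ generations in total. We arrive at
\[
 a(e_N,v)=a(e_N,v_\circ)+\sum_z\sum_ia(e_{n(z,i)},g_{z,i}).
\]
For each $z$ there are boundedly many fields $g_{z,i}\in V_\ell^0$. They are supported within a bounded distance of $z$, and
\[
 \tn{g_{z,i}}+\|g_{z,i}\|\lesssim\eps^{\beta\nu}\tn v_{\omega_z}+\eps^{-1}|v|_{*,\omega_z}.
\]

The corrections $c_m=e_{m-1}-e_m$ satisfy $\sum_ma(c_m,c_m)=D$, and $e_n=e_N+\sum_{m>n}c_m$. Insert this identity. The terms with $e_N$ add up to $a(e_N,v_\circ+\sum g_{z,i})$, which we estimate by the definition of $M$. Each $g_{z,i}$ interacts with boundedly many $c_m$, and conversely. The Cauchy--Schwarz inequality bounds these terms with the factor $D^{1/2}$.
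\end{proof}

\subsection{The divergence free problem}

\begin{theorem}\label{thm:divfree}
Let $0<s<1/2$ and $\mu=k^{-s\beta\nu/(1+\beta\nu)}$. If $k$ exceeds a threshold independent of $L$ and of the ordering, then the $a_L$-norm of $I-B_LA_L$ on $V_L^0$ is $\lesssim\mu^2\log^2k$.
\end{theorem}

\begin{proof}
Let $\|\cdot\|_\ell$ be the dual norm of $(V_\ell^0,a_\ell)$. On $V_{\ell-1}+H^1_0$ we have $\tn v_\ell\le\sqrt2\tn v_{\ell-1}$. In particular $\|r\|_{\ell-1}\lesssim\|r\|_\ell$.

\emph{Step 1: an identity.}Apply $B_L$ to a functional $r=r_{L+1}$. Let $r_\ell$ be the residual after pre-smoothing on level $\ell$, and let $r_0=0$. Put
\[
 D_\ell=\|r_{\ell+1}\|_\ell^2-\|r_\ell\|_\ell^2,\qquad\Delta_\ell=\|r_\ell\|_\ell^2-\|r_\ell\|_{\ell-1}^2 .
\]
Post-smoothing is the adjoint of pre-smoothing. Hence $\langle r_{\ell+1},B_\ell r_{\ell+1}\rangle=D_\ell+\langle r_\ell,B_{\ell-1}r_\ell\rangle$, and therefore
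\begin{equation}\label{eq:identity}
 \langle r,B_Lr\rangle=\sum_{\ell=0}^LD_\ell,\qquad\langle r,(A_L^{-1}-B_L)r\rangle=\sum_{\ell=1}^L\Delta_\ell .
\end{equation}
Since $D_\ell$ is the sum of the energies of the local corrections, finite overlap gives $\|r_{\ell+1}-r_\ell\|_\ell\lesssim D_\ell^{1/2}$.

\emph{Step 2: comparison of levels.}
For $f\in L^2$, let $\tau_\ell(f)$ be the infimum of the quantity $\tau$ of Proposition~\ref{prop:apriori} over all $f+\nabla q$, $q\in H^1(\Omega)$. This is a seminorm, and $\tau_{\ell-1}\le2\tau_\ell$. Gradients change neither the continuous velocity $U$ nor the discrete one. Thus
\begin{equation}\label{eq:compare}
 \tn{A_\ell^{-1}f-U}_\ell\lesssim\tau_\ell(f),\qquad\bigl|\|f\|_\ell^2-\|\nabla U\|^2\bigr|\lesssim\tau_\ell(f)^2 .
\end{equation}
We claim that, for $j\le\ell$,
\begin{equation}\label{eq:decay}
 \tau_\ell(f)\lesssim k^{-s}2^{-s(\ell-j)}X,\qquad X=\|f\|_j+\|f\|_{\sharp,j}.
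\end{equation}

Lemma~\ref{lem:infsup}(a) on level $j$, with $y=U$, gives
\[
 \|\nabla U\|^2=(f,y_h)+(f,U-y_h)\lesssim X\|\nabla U\| .
\]
Let $p$ be the pressure, and let $p_z$ be its mean value on the patch $\omega_z$ of level $j$. The continuous inf-sup condition on the patches, applied to $\nabla p=f+\Delta U$, gives $\sum_z\|p-p_z\|_{\omega_z}^2\lesssim X^2$. Hence $q=\sum_zp_z\varphi_z$ satisfies $\|p-q\|+h_j\|\nabla q\|\lesssim X$. For $\tilde f=f-\nabla q$ it follows that
\[
 \|\tilde f\|_{H^{-1}}+\|\tilde f\|_{\sharp,j}\lesssim X .
\]
Split $\phi\in H_0^{1-s}(\Omega)^d$ into $\phi_1+\phi_2$ at the eigenvalue $h_j^{-2}$ of the Dirichlet Laplacian. Then $\|\phi_1\|_{H^1}+\|\phi_2\|_{Z_j}\lesssim h_j^{-s}\|\phi\|_{H^{1-s}}$. Thus $h_j^s\|\tilde f\|_{H^{s-1}}\lesssim X$, and \eqref{eq:decay} follows.

\emph{Step 3: the smoothed residuals.}
Define
\[
 M_\ell=\sup_{v\in V_\ell^0}\frac{\langle r_\ell,v\rangle}{\tn v_\ell+h_\ell^{-1}\|v\|},\qquad\eta_\ell=D_\ell^{1/2}+M_\ell .
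\]
Proposition~\ref{prop:smooth} with $\eps=k^{-s/(1+\beta\nu)}$ gives
\[
 |\langle r_\ell,v\rangle|\lesssim\mu\eta_\ell\bigl(\tn v_\ell+k^s\|v\|_{Z_\ell}\bigr)\qquad\forall v\in V_\ell^0.
\]
By the Hahn--Banach theorem and \eqref{eq:sharpnorm}, we can write $r_\ell=r_\ell'+f_\ell$ on $V_\ell^0$, with $f_\ell\in L^2$ and
\[
 \|r_\ell'\|_\ell\lesssim\mu\eta_\ell,\qquad\|f_\ell\|_{\sharp,\ell}\lesssim k^s\mu\eta_\ell .
\]
Let $f_0=0$, $g_j=f_j-f_{j-1}$, $\bar\eta_j=\eta_j+\eta_{j-1}$ and $b_j=D_{j-1}^{1/2}+\mu\bar\eta_j$. By Step 1,
\[
 \|g_j\|_{j-1}\lesssim b_j,\qquad\|g_j\|_{\sharp,j-1}\lesssim k^s\mu\bar\eta_j .
\]
Since $k^{-s}\le\mu\le1$, estimate \eqref{eq:decay} yields
\begin{equation}\label{eq:gj}
 \tau_\ell(g_j)\lesssim2^{-s(\ell-j)}\mu\bar\eta_j\qquad\text{for }\ell\ge j-1 .
\end{equation}

\emph{Step 4: elimination of $M_\ell$.}
For $\ell\ge j$, the estimates \eqref{eq:compare} and \eqref{eq:gj} on the levels $\ell$ and $j-1$ give $\|g_j\|_\ell\lesssim b_j$. We also have $h_\ell\|g_j\|\lesssim k^22^{j-\ell}b_j$. As $r_\ell=r_\ell'+\sum_{j\le\ell}g_j$, we get
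\[
 M_\ell\lesssim\sum_{j=1}^\ell\min\{1,k^22^{j-\ell}\}\,b_j .
\]
Young's convolution inequality shows that
\[
 \sum_\ell\eta_\ell^2\lesssim\log^2k\sum_\ell\bigl(D_\ell+\mu^2\eta_\ell^2\bigr).
\]
For large $k$ the last term can be absorbed, so that $\sum_\ell\eta_\ell^2\lesssim\log^2k\sum_\ell D_\ell$.

\emph{Step 5: conclusion.}
Expanding $r_\ell=r_\ell'+f_\ell$ gives
\[
 \Delta_\ell=\|r_\ell'\|_\ell^2-\|r_\ell'\|_{\ell-1}^2+2\langle r_\ell',(A_\ell^{-1}-A_{\ell-1}^{-1})f_\ell\rangle+\|f_\ell\|_\ell^2-\|f_\ell\|_{\ell-1}^2 .
\]
By \eqref{eq:compare}, $|\Delta_\ell|\lesssim\mu^2\eta_\ell^2+\tau_\ell(f_\ell)^2$. Summing with \eqref{eq:gj} and Step 4, we obtain
\[
 \sum_\ell|\Delta_\ell|\le\theta\sum_\ell D_\ell,\qquad\theta=C\mu^2\log^2k .
\]
By \eqref{eq:identity}, the eigenvalues of the self-adjoint operator $B_LA_L$ lie between $(1+\theta)^{-1}$ and $(1-\theta)^{-1}$ as soon as $\theta<1$.
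\end{proof}

\subsection{The mixed problem}

Let $E_Q$ be the error propagation operator of the same V-cycle for the $L^2$ inner product on the spaces $Q_\ell$, with the subspaces $Q_z$. Its smoothing step at $z$ replaces a function on $\omega_z$ by its mean value.

\begin{theorem}\label{thm:mixed}
The spectrum of $\mathcal I-\mathcal B_L\mathcal A_L$ is the union of the spectra of $I-B_LA_L$ and $E_Q$. The operator $E_Q$ is self-adjoint and nonnegative, and $\|E_Q\|\lesssim k^{-1}$.
\end{theorem}

\begin{proof}
We use $\dv V_z=Q_z$ and $\dv V_\ell=Q_\ell$. An error $(0,q)$ produces at $z$ the correction $(0,q_z)$, where $q_z$ is the $L^2$ projection of $q$ onto $Q_z$. Its restricted residual is that of the $L^2$ projection of $q$ onto $Q_{\ell-1}$. By induction, the cycle maps $(0,q)$ to $(0,E_Qq)$.

Likewise, the divergence of each local velocity correction is the $L^2$ projection of the divergence error onto $Q_z$. So the cycle maps the divergence of the velocity error by $E_Q$. The error propagation operator is therefore block triangular with respect to
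\[
 \{0\}\times Q_L\ \subset\ V_L^0\times Q_L\ \subset\ V_L\times Q_L ,
\]
with diagonal blocks similar to $E_Q$, $I-B_LA_L$ and $E_Q$.

Identity \eqref{eq:identity} also holds for the pressure cycle. Let $q_\ell$ be the error after pre-smoothing. Here $\Delta_\ell$ is the squared $L^2$ distance of $q_\ell$ from $Q_{\ell-1}$. In particular $E_Q\ge0$.

After one sweep, the error is constant on each cell of level $\ell$. A cell $T$ of level $\ell-1$ is the patch of its center. When this patch is visited, the error becomes constant on $T$, and only boundedly many corrections change it there afterwards. Hence $\sum_T\inf_c\|q_\ell-c\|_T^2\lesssim D_\ell$.

The Legendre expansion of the sign function shows that
\begin{equation}\label{eq:sign}
 \inf_{q\in P_k}\|\operatorname{sign}-q\|_{L^2(-1,1)}^2\simeq k^{-1}.
\end{equation}
By taking tensor products, $\Delta_\ell\lesssim k^{-1}D_\ell$. Now \eqref{eq:identity} gives $\|E_Q\|\lesssim k^{-1}$.
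\end{proof}

\section{Sharpness of the rate}\label{sec:sharp}

As $\nu$ grows, the exponent in Theorem~\ref{thm:main} approaches one. No fixed number of sweeps gives a larger exponent in part (ii).

\begin{proposition}
Let $\Omega=(-1,1)^d$ and $\nu\ge1$. On level $L$, list all vertices grouped by the parities of their grid coordinates, with the vertices of level $L-1$ last. For every sufficiently large $L$ there is $c>0$ such that the spectral radius of $\mathcal I-\mathcal B_L\mathcal A_L$ is at least $c/k$ for all large $k$.
\end{proposition}

\begin{proof}
Apply the pressure cycle to $q=\operatorname{sign}x_1$. The patches of one parity class tile $\Omega$. Each class therefore averages a function of $x_1$ over pairs of neighboring cell layers. The result $q_L$ of pre-smoothing does not depend on $k$. For large $L$ it still equals $\pm1$ near $x_1=\pm1$, so it is not constant.

The last class removes all jumps across coarse faces. Hence $q_L$ jumps in the middle of a coarse cell. By \eqref{eq:identity} and \eqref{eq:sign}, $(E_Qq,q)\ge\Delta_L\ge ck^{-1}\|q\|^2$. Theorem~\ref{thm:mixed} gives the claim.
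\end{proof}

\section{Conclusions}

On Cartesian meshes of Lipschitz domains, the Stokes V-cycle with multiplicative vertex patch smoothing and exact local solves becomes exact as the degree tends to infinity, uniformly in the number of levels. This holds with one sweep and with level-dependent penalties. The rate is algebraic, and with sufficiently many sweeps its exponent comes arbitrarily close to one. For the spectral radius, this is the best exponent valid for all orderings.

The proof gives no useful numerical values for $\beta$ and $k_0$, and it makes no statement about the cost of a cycle, which grows with $k$. The lower bound comes from the pressure, so the velocity may converge faster. The best exponent for a single sweep remains open, as does the extension to general parallelepiped and simplicial meshes.

\appendix
\section{Proof of Lemma~\ref{lem:1d}}

We apply a reflection of the type introduced by Hestenes~\cite{Hes} to the sequence of Legendre coefficients. We work on $(-1,1)$. If $g\in H^1_0$ and $g'=\sum_j(2j+1)c_jL_j$, then $c_0=0$. With $c_{-1}=0$, we have
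\begin{equation}\label{eq:leg}
\begin{gathered}
 g=\sum_j(c_{j-1}-c_{j+1})L_j,\\
 \|g\|^2=2\sum_j\frac{(c_{j-1}-c_{j+1})^2}{2j+1},\qquad\|g'\|^2=2\sum_j(2j+1)c_j^2 .
\end{gathered}
\end{equation}

Even and odd functions are treated separately. Let $v=\sum_ja_jL_j$ have a fixed parity, and let $N$ be the largest integer of that parity with $N\le n$. Write $a(i)=a_{N+2i}$. Put $m=\lfloor n/4\rfloor$ and, for $i\ge0$,
\[
 \chi(i)=\max\{0,1-i/m\},\qquad b(i)=\chi(i)a(i).
\]
Define the coefficients of $\pi_nv$ by
\begin{equation}\label{eq:fold}
 \tilde a(i)=0,\qquad\tilde a(1-i)=a(1-i)+3b(i)-2b(2i-1)-2b(2i)\qquad(i\ge1).
\end{equation}
This is a projection onto $P_n$. It does not change the coefficients with index below $n/2+2$, so it preserves the mean value. The indices occurring in the correction lie between $n/2$ and $2n$, where the weights $2j+1$ are comparable. This proves \eqref{eq:pi0}.

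\emph{Proof of \eqref{eq:pi1}.}
After subtracting a linear function, we may assume $v\in H^1_0$. By \eqref{eq:leg} with $g=v$, the partial sums are $A(i)=\sum_{l\le i}a(l)=-c_{N+2i+1}$. Thus $\sum_{0\le i\le m}A(i)^2\lesssim n^{-1}\|v'\|^2$. Summation by parts gives
\[
 B(i):=\sum_{l>i}b(l)=-\chi(i+1)A(i)+\frac1m\sum_{i<l<m}A(l)\qquad(i\ge0),
\]
so that $\sum_iB(i)^2\lesssim n^{-1}\|v'\|^2$. The partial sums of $\tilde a$ are
\[
 \tilde A(-i)=A(-i)+3B(i)-2B(2i)\qquad(i\ge0).
\]
In particular,
\[
 |\pi_nv(\pm1)|=|\tilde A(0)|=\frac1m\Bigl|\sum_{0\le l<m}A(l)\Bigr|\lesssim n^{-1}\|v'\| .
\]
For $j=N+1-2i$, the coefficient of $(2j+1)L_j$ in $(\pi_nv)'$ is $\tilde A(0)-\tilde A(-i)$. Therefore
\[
 \|(\pi_nv)'\|^2\lesssim n^2\tilde A(0)^2+\|v'\|^2+n\sum_iB(i)^2\lesssim\|v'\|^2 .
\]

\emph{Proof of \eqref{eq:pi2}.}
Now let $v=g'$, so that $a_j=(2j+1)c_j$. For a sequence $a$, put
\[
 \mathcal E(a)=\sum_{0\le j\le2n}\bigl((a_{j-1}-a_{j+1})^2+n^{-2}a_j^2\bigr).
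\]
Since $c_{-1}=c_0=0$, the discrete Poincar\'e inequality and \eqref{eq:leg} give
\[
 \mathcal E(a)\lesssim n^2\sum_{0\le j\le2n}(c_{j-1}-c_{j+1})^2\lesssim n^3\|g\|^2 .
\]
We have $|b(i)-b(i+1)|\le|a(i)-a(i+1)|+|a(i)|/m$. By \eqref{eq:fold}, each difference of $\tilde a$ is a combination of boundedly many differences of $a$ and $b$, and each of these is used boundedly often. This also holds at the end of the sequence, where
\[
 \tilde a(0)-\tilde a(1)=\bigl(b(0)-b(1)\bigr)+2\bigl(b(1)-b(2)\bigr).
\]
Hence $\mathcal E(\tilde a)\lesssim\mathcal E(a)$.

Apply \eqref{eq:leg} to $\hat\pi_ng$, with $\tilde c_j=\tilde a_j/(2j+1)$. The terms with $j<n/2$ are the same as for $g$. The others add up to at most $Cn^{-3}\mathcal E(\tilde a)\lesssim\|g\|^2$. \qed

\end{document}
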